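# Topology Inference over Partially Observed Networks with Unknown Nonlinear Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study graph learning for logistic-type stochastic networks, in which each node multiplies its incoming signals by a state-dependent gate. Santos, Matta and Sayed proved that the interaction matrix can be learned when all nodes are observed and all nonlinearities are known. We remove both requirements for gates that vanish somewhere. With independent noises, each weight can be learned from its two endpoints alone, whatever the size and topology of the hidden network. Each edge can be decided exactly without knowing the coupling functions or the noise laws. We also find the minimax error as an explicit function of the gate. It tends to zero if and only if the gate has a zero.

## I. Introduction

Signals recorded at the nodes of a network carry traces of the links between them, and topology inference tries to recover the links from the signals. Santos, Matta and Sayed [1] studied this problem for the logistic-type model

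$$\boxed{y_{i,k+1}=\sigma_i\Big(g_i(y_{i,k})\sum_{j=1}^N a_{ij}h_j(y_{j,k})+x_{i,k+1}\Big)}\tag{1}$$

Its ingredients are the following.

- $y_{i,k}$ and $x_{i,k}$ are the state and the noise of node $i$ at time $k$.
- $A=(a_{ij})$ is the interaction matrix. Node $j$ is a *parent* of $i$ when $a_{ij}\ne0$.
- The *response* $h_j$ gives the signal that $j$ emits, and the *gate* $g_i$ scales the signal that $i$ receives.
- $\sigma_i$ is an invertible activation function.

Gates often have zeros. In an epidemic, $g_i(y)=1-y$ expresses that a fully infected community cannot be infected further. In [1] zeros are an obstacle, because the estimator divides by $g_i$. We show that they allow learning when most nodes are hidden and the coupling is unknown.

## II. Main Results

The main result of [1], its Proposition 3, states that a generalized Granger estimator converges almost surely to $A$. All nodes must be observed and the triple $(\sigma,g,h)$ must be known. The result also assumes an integrability condition on $1/g$, a nonsingular $h$, a positive noise density, and a stability condition $\kappa_s<1$. For partial observation, [1, Sec. VIII-B] reports simulations and leaves the theory open.

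Our starting point is the implication

$$\boxed{g_j(y_{j,k})=0\quad\Longrightarrow\quad y_{j,k+1}=\sigma_j(x_{j,k+1})}$$

After its gate closes, a node holds pure noise, which hidden nodes cannot confound. The network therefore runs randomized experiments on itself. We draw three results from this.

First, *weights can be learned under partial observation* (Proposition 2). With independent noises, $a_{ij}$ is learned from $y_i$ and $y_j$, including when $i=j$. The result is stated for blocks of nodes with correlated noise. When the block is the whole network, no zero is needed, and we obtain the consistency conclusion of [1] under weaker hypotheses.

Second, *the graph can be learned without knowing the coupling* (Proposition 3). Almost surely, each edge is decided correctly from some time on. It is enough to know either where the sender's gate vanishes or the sender's activation. No lower bound on the nonzero weights is needed.

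Third, *the gate determines the attainable accuracy* (Proposition 4). Let $\ell(\varepsilon)$ be the Lebesgue measure of $\{|g_j\circ\sigma_j|\le\varepsilon\}$. Over a class of networks of arbitrary size, the minimax error from $n$ samples has the order of

$$\boxed{\varepsilon_n=\min\big\{1,\ \inf\{\varepsilon>0:\ n\varepsilon^2\ell(\varepsilon)\ge1\}\big\}}\tag{2}$$

The positive results allow linear responses, and they require neither Gaussian nor non-Gaussian noise.

## III. Related Work

### A. Graph Learning with Linear Dynamics

For linear networks with hidden nodes, the results surveyed in [2] use large random graphs and structured weights. Santos, Rente, Seabra and Moura [3] allow correlated noise, for symmetric stable matrices and sufficiently homogeneous correlations. Geiger et al. [4] identify the observed submatrix under non-Gaussian noise and a genericity condition, with at most as many hidden nodes as observed ones. We restrict neither the topology nor the number of hidden nodes.

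### B. Graph Learning with Nonlinear Dynamics

Least squares has been analyzed for nonergodic autoregressions [5] and, in finite samples, for analytic systems [6]. These works assume that the regressors are observed and have a known form. Conditional-independence methods [7] allow hidden variables and unknown mechanisms, but they assume faithfulness and generally return an equivalence class of graphs. We know of no published guarantee for (1) under partial observation.

### C. Identification under Hidden Confounding

Several ideas used here have antecedents. Independence that holds only in particular contexts can identify causal effects [8]. Lepperød et al. [9] use the refractory period of a neuron, a kind of closed gate, as an instrument in stimulation experiments. Identification from regions where a bias disappears, and the slow rates it entails, are familiar in econometrics [10], [11]. Heteroscedasticity is another tool against confounding [12]. Sampling at return times appears in [13], and our first test uses a statistic of Blum–Kiefer–Rosenblatt type [14]. Our lower bound combines Le Cam's two-point method with approximation by ridge functions.

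**Notation.** A subscript $T$ restricts a vector to a set $T$ of nodes, and $A_{iT}=(a_{ij})_{j\in T}$. The history up to time $k$ is $\mathcal F_k$, and $\iota=\sqrt{-1}$. Constants $c,C>0$ may change between lines, and may be random in almost-sure statements. We use five standard facts.

- **(F1)** Let $D_k$ be martingale differences, let $b_k>0$ be predictable and nondecreasing, and let $1\le p\le2$. Then $\sum_{k\le n}D_k=o(b_n)$ almost surely on the event that $b_n\to\infty$ and $\sum_k b_k^{-p}\,\mathbb E[|D_k|^p\mid\text{past}]<\infty$ [15, Thm. 2.18]. Localization allows predictable factors that are not integrable.
- **(F2)** Adapted events with conditional probabilities $p_k$ occur infinitely often if and only if $\sum p_k=\infty$. Their count is then asymptotic to $\sum_{k\le n}p_k$ (Lévy's Borel–Cantelli lemma).
- **(F3)** For each $n$, take polynomially many sums of at most $n$ uniformly bounded martingale differences. Their maximum modulus is $O(\sqrt{n\log n})$ almost surely (Azuma's inequality and Borel–Cantelli).
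- **(F4)** If $w_k\ge0$ is nonincreasing and $\sum w_k=\infty$, the limit points of $w$-weighted averages lie between the lower and upper limits of the ordinary averages (summation by parts).
- **(F5)** If $x$ has a density and $\psi$ is bounded and measurable, then $m\mapsto\mathbb E\psi(m+x)$ is continuous.

## IV. Nonlinear Model

The noise vectors $x_k$ are i.i.d. and independent of $y_0$. The functions $g_l,h_l,\sigma_l$ are continuous, and $\sigma_l$ is strictly monotone. Put $G_l=g_l\circ\sigma_l$, $H_l=h_l\circ\sigma_l$ and $z_{l,k}=\sigma_l^{-1}(y_{l,k})$. Then

$$z_{l,k+1}=m_{l,k+1}+x_{l,k+1},\qquad m_{l,k+1}=g_l(y_{l,k})\sum_q a_{lq}h_q(y_{q,k}).$$

Fix a block $T$ of senders and a receiver $i$, which may belong to $T$. Only $T\cup\{i\}$ is observed. Everything about the other nodes, including their number, is unknown. The input reaching node $l$ from outside the block is

$$e_{l,k}=\sum_{q\notin T}a_{lq}h_q(y_{q,k}).$$

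We measure outside influence by

$$\Lambda_k=\|e_{T,k}\|+|e_{i,k+1}|+|m_{i,k+1}|\,\mathbb 1\{i\notin T\}.$$

**Assumption 1 (Noise).** The block $x_T$ is independent of $x_{T^c}$. Both $x_T$ and $x_i$ have almost everywhere positive densities, and $x_i$ has mean zero and finite variance.

**Assumption 2 (Resting state).** There is a point $v$ in the closure of the range of $\sigma_T$ such that $g_j(v_j)=0$ for every $j\in T$ that has a parent outside $T$. Moreover, $G_i\not\equiv0$, and no $H_j$ with $j\in T$ is constant. If $i\in T$, then $H_i$ is nonconstant on $\{G_i\ne0\}$.

For independent noises one takes $T=\{j\}$. Taking $T$ to be all the observed nodes allows correlation among them.

## V. Gated Granger Estimator

We sample the process when the block returns close to $v$. Set $\tau_0=0$ and

$$\tau_r=\min\{k\text{ even}:\ k>\tau_{r-1},\ \|y_{T,k}-v\|<1/r\}.$$

**Assumption 3 (Returns).** Almost surely, all $\tau_r$ are finite and $\limsup_R R^{-1}\sum_{r\le R}\Lambda_{\tau_r}^{3/2}<\infty$.

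Let $\mathcal G_r$ be generated by $\mathcal F_{\tau_r}$ and $x_{T^c,\tau_r+1}$. Then $\Lambda_{\tau_r}$ and all states outside $T$ at time $\tau_r+1$ are $\mathcal G_r$-measurable. The noise $x_{T,\tau_r+1}$ is independent of $\mathcal G_r$ and has the law of $x_T$. Since the $\tau_r$ are even, $\mathcal F_{\tau_r+2}\subset\mathcal G_{r+1}$.

**Lemma 1 (Natural experiment).** *Let Assumptions 1–3 hold, and put $m^*_j=g_j(v_j)\sum_{q\in T}a_{jq}h_q(v_q)$ for $j\in T$. Let $\psi$ be bounded and measurable, and let $V_r$ be $\mathcal G_r$-measurable with $|V_r|\le1+\Lambda_{\tau_r}$. Then, almost surely,*

$$\frac1R\sum_{r\le R}V_r\big[\psi(z_{T,\tau_r+1})-\mathbb E\psi(m^*+x_T)\big]\longrightarrow0.$$

*Proof.* For each $j\in T$, either $e_{j,k}\equiv0$ or $g_j(v_j)=0$. By continuity at $v$, there are numbers $\eta_r\to0$ with

$$\|m_{T,\tau_r+1}-m^*\|\le\eta_r(1+\Lambda_{\tau_r}).\tag{3}$$

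Put $\Psi(m)=\mathbb E\psi(m+x_T)$. The terms $V_r[\psi(z_{T,\tau_r+1})-\Psi(m_{T,\tau_r+1})]$ are martingale differences. Assumption 3 and summation by parts give $\sum_r r^{-3/2}(1+\Lambda_{\tau_r})^{3/2}<\infty$, so their average vanishes by (F1).

It remains to average $V_r[\Psi(m_{T,\tau_r+1})-\Psi(m^*)]$. Fix $B\ge1$. The terms with $\Lambda_{\tau_r}\le B$ tend to zero by (3) and (F5). The others contribute at most $CB^{-1/2}R^{-1}\sum_{r\le R}\Lambda_{\tau_r}^{3/2}$. Let $R\to\infty$ and then $B\to\infty$. ∎

### A. Existence of the Return Times

Consider the following drift condition, for some norm and some $\rho<1$:

$$\mathbb E\|x\|^2<\infty,\qquad |H_l(z)|\le C(1+|z|),\qquad\|m_{k+1}\|\le\rho\|z_k\|+C\quad(k\ge1).\tag{4}$$

The hypotheses of [1] imply (4); see [1, App. C]. If the noise has finite variance and all $G_l,H_l$ are bounded, then (4) holds for every $A$.

**Proposition 1 (Returns).** *Under Assumptions 1 and 2 and condition (4), Assumption 3 holds in each of these cases:*

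*(a) $T$ is the whole network, or all $G_l,H_l$ are bounded;*

*(b) $v$ lies in the range of $\sigma_T$, and $x_T$ has a bounded, continuous, positive density.*

*Proof.* See Appendix A.

### B. The Estimator

**Algorithm 1 (Gated Granger).** The inputs are $v$ and the functions $\sigma_i,g_i,h_T$.

1. For each $r\le R$, put $k=\tau_r+1$ and compute
$$\phi_r=\begin{bmatrix}1\\h_T(y_{T,k})\end{bmatrix},\qquad\gamma_r=g_i(y_{i,k}),\qquad\omega_r=\frac1{(1+\gamma_r^2)\,\phi_r^\top\phi_r}.$$
2. Form
$$\widehat F_0=\frac1R\sum_{r\le R}\omega_r\gamma_r^2\,\phi_r\phi_r^\top,\qquad\widehat F_1=\frac1R\sum_{r\le R}\omega_r\gamma_r\,z_{i,\tau_r+2}\,\phi_r^\top.$$
3. Output $\widehat A_{iT}$, the row vector $\widehat F_1\widehat F_0^{-1}$ with its first entry removed.

The discarded entry absorbs the hidden input. The algorithm never divides by the gate.

## VI. Consistent Graph Learning

### A. Known Nonlinearities

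**Proposition 2 (Consistent graph learning).** *Under Assumptions 1–3, almost surely $\widehat F_0$ is eventually invertible and*

$$\boxed{\widehat A_{iT}\longrightarrow A_{iT}}$$

*Proof.* See Appendix B.

Suppose the hypotheses of [1, Prop. 3] hold, and let $T$ be the whole network. Independence from $x_{T^c}$ is vacuous, and any $v$ in the range of $\sigma$ is a resting state. The nondegeneracy in Assumption 2 follows from Assumptions 1 and 3 of [1], and Proposition 1(a) supplies the returns. Thus Proposition 2 recovers all of $A$ in every case that [1] covers, with a different estimator.

### B. Unknown Nonlinearities

Let $T=\{j\}$ and $i\ne j$. Fix an enumeration of the rational triples $(t,u,u')$, called *probes*, and put

$$\theta_k=\mathbb 1\{y_{i,k+1}\le u,\ y_{i,k+2}\le u'\}.$$

For a finite set $J$ of times, $\langle\cdot\rangle_J$ is the average over $k\in J$. We write $\operatorname{cov}_J(\alpha,\theta)=\langle\alpha\theta\rangle_J-\langle\alpha\rangle_J\langle\theta\rangle_J$.

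**Test A (only $v$ is known).** Let $J_R=\{\tau_1,\dots,\tau_R\}$. Declare an edge $j\to i$ when

$$D_R=\max_{\text{first }R\text{ probes}}\big|\operatorname{cov}_{J_R}(\mathbb 1\{y_{j,k+1}\le t\},\theta_k)\big|>\frac1{\log R}.$$

**Test B (only $\sigma_j$ is known).** Put $\delta_n=n^{-1/8}$ and $\zeta_k=e^{\iota tz_{j,k+1}}$. For each integer $|l|\le n$, form the set of even $k\in[2,n]$ with $z_{j,k}\in[l\delta_n,(l+1)\delta_n)$. Let $\mathcal J_n$ consist of those sets that have at least $n^{3/4}$ elements. Declare an edge when

$$D'_n=\max_{\substack{\text{first }n\text{ probes}\\|t|\le\log n}}\Big[\max_{J\in\mathcal J_n}\big(|\operatorname{cov}_J(\zeta,\theta)|^2+|\langle\zeta\rangle_J|^2\big)-\max_{J\in\mathcal J_n}|\langle\zeta\rangle_J|^2\Big]>\frac1{\log n}.$$

An empty maximum is zero. Test B does not have to locate the zero. When there is no edge, any covariance produced by hidden nodes is offset by a decrease in $|\langle\zeta\rangle_J|^2$.

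**Proposition 3 (Exact graph recovery).** *Let Assumptions 1 and 2 hold, and let $x_j$ have a bounded density.*

*(a) Suppose Assumption 3 holds and $|g_j(y)|\le C|y-v|^\vartheta$ near $v$, for some $\vartheta>0$. Then, almost surely, Test A is correct for all large $R$.*

*(b) Suppose (4) holds, the density of $x_j$ is continuous and positive, and $|G_j(z)|\le C|z-z^*|^\vartheta$ near some $z^*$, for some $\vartheta>0$. Then, almost surely, Test B is correct for all large $n$.*

*Proof.* See Appendix C.

Applying either test to every ordered pair recovers the digraph on the observed nodes. Neither test uses $C$ or $\vartheta$.

### C. Optimal Accuracy

Keep $T=\{j\}$ and $i\neq j$, and fix $K\ge5$. Let $G$ be any continuous function with $|G|\le K$ everywhere and $|G|>1$ outside $[-K,K]$. Define $\ell(\varepsilon)=\operatorname{Leb}\{|G|\le\varepsilon\}$, and define $\varepsilon_n$ by (2). Let $\varphi$ be the standard normal density.

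The class $\mathcal N(G,K)$ consists of all networks (1), of any size, with the following properties.

- $G_j=G$ and $|a_{ij}|\le1$. The function $H_j$ is $K$-Lipschitz, and $\operatorname{Var}H_j(x_j)\ge1/K$.
- $x_j$ is independent of the other noises and has a density between $\varphi/K$ and $K$. Also $\mathbb Ex_i^4,\mathbb Ex_j^4\le K$.
- With $s_k=\sum_qa_{jq}h_q(y_{q,k})$, for all $k\ge0$,
$$\mathbb E\big[s_k^2+e_{i,k+1}^2+g_i(y_{i,k+1})^{-2}\,\big|\,y_{j,k}\big]\le K.\tag{5}$$

We observe $y_i,y_j$ up to time $n+2$, and we know the nonlinearities of these two nodes.

**Proposition 4 (Minimax rate for every gate).** *For every such $G$ and every $n\ge1$:*

*(a) There is an estimator such that, for each $\delta>0$, $\mathbb P(|\hat a_{ij}-a_{ij}|>C_{K,\delta}\,\varepsilon_n)\le\delta$ throughout $\mathcal N(G,K)$.*

*(b) The class contains two networks, with the same nonlinearities at $i$ and $j$, whose observation laws are within total variation distance $1/2$. One has $a_{ij}=0$ and the other has $a_{ij}=\varepsilon_n/(4+4K^2)$.*

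*Proof.* See Appendix D.

By (b), every estimator errs by at least $\varepsilon_n/(8+8K^2)$ with probability at least $1/4$ on one of the two networks. Since $\varepsilon_n\to\min\{1,\min|G|\}$, uniformly consistent estimation is possible if and only if $G$ has a zero.

## VII. Illustrative Examples

In this section the noises are independent, with mean zero, finite variance, and bounded continuous positive densities.

**The examples of [1].** In its first example, $|G_l(z)|=|z|^{0.15}$ and $|H_l(z)|=|z|^{0.35}$. In its second, $G_l$ and $H_l$ are bounded. In both, (4) holds for every $A$ and the gates vanish at $0$. Propositions 2 and 3 therefore apply to any set of observed nodes.

**An epidemic model.** Take a logistic activation, $g_l(y)=1-y$ and $h_l(y)=y$. The resting state $v=1$ lies on the boundary of the state space. By Proposition 1(a), Algorithm 1 and Test A are consistent for every $A$.

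**A spurious edge.** Take unit-weight edges $p\to j$, $p\to q$ and $q\to i$, with $p,q$ hidden. Let the activations and responses be identities and the noises standard normal. Let $g_j(y)=\min\{1,|y|^{1/4}\}$, and let the other gates equal $1$. Then

$$\mathbb E[y_{i,k+2}y_{j,k+1}]=\mathbb Eg_j(y_{j,k})>0,\qquad\mathbb E[y_{i,k+2}y_{i,k+1}]=0.$$

The partial generalized Granger estimate of $a_{ij}$ proposed in [1] therefore has a positive limit, although $a_{ij}=0$. Algorithm 1 converges to zero.

**Rates.** Formula (2) gives the following orders.

| Gate | Minimax error |
|---|---|
| vanishes on an interval | $n^{-1/2}$ |
| finitely many simple zeros | $n^{-1/3}$ |
| finitely many zeros of order $p$ | $n^{-p/(2p+1)}$ |
| no zero | bounded away from $0$ |

## VIII. Beyond the Theoretical Results

Independence between the block's noise and the hidden noise cannot simply be dropped. Suppose $y_{j,k}=x_{j,k}$ and $y_{i,k+1}=ay_{j,k}+x_{q,k}+x_{i,k+1}$, where $q$ is hidden. Replacing $(a,x_q)$ by $(0,x_q+ax_j)$ leaves the observations unchanged.

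Proposition 4(b) is a worst-case statement, attained with a linear response at $j$ and Gaussian noise. Smaller classes may allow better rates. Propositions 2 and 3 are asymptotic, and returns become rare for large blocks. We do not know whether exact recovery remains possible when both $v$ and $\sigma_j$ are unknown.

## Appendix A: Proof of Proposition 1

By (4) and convexity,

$$\|z_{k+1}\|^2\le\rho\|z_k\|^2+(C+\|x_{k+1}\|)^2/(1-\rho).$$

Put $U_k=1+\|z_{k-1}\|^2$ for $k\ge2$. Summing and applying the strong law gives deterministic constants $C,B_0$ such that, almost surely for large $n$,

$$\sum_{k\le n}U_k\le Cn,\qquad U_k\le B_0\ \text{ for at least half of the even }k\le n.\tag{6}$$

Condition (4) also gives

$$\Lambda_k\le C(1+\|z_k\|+\|x_{k+1}\|).\tag{7}$$

The set $O_r=\{z:\|\sigma_T(z)-v\|<1/r\}$ is open and nonempty. On $\{U_k\le B_0\}$, the vector $m_{T,k}$ lies in a fixed compact set. There, by (F5), $\mathbb P(z_{T,k}\in O_r\mid\mathcal F_{k-1})\ge c_r>0$. By (6) and (F2), each $O_r$ is visited at infinitely many even times, so all $\tau_r$ are finite. In case (a), $\Lambda_k$ is bounded for $k\ge1$, which finishes the proof.

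In case (b), $O_r$ is bounded for $r\ge r_0$. All sums below run over even $k>\tau_{r_0}$. Let $w_k$ be the volume of the set $O_r$ awaited at time $k$. It is predictable and nonincreasing. Let $I_k$ indicate that $k$ is a return time, and put $R_n=\sum_{k\le n}I_k$. The bounds on the density give

$$c\,w_k\mathbb 1\{U_k\le B_0\}\le\mathbb E[I_k\mid\mathcal F_{k-1}]\le Cw_k.$$

There are infinitely many returns, so $\sum w_k=\infty$ by (F2). Then (6), (F2) and (F4) give, for large $n$,

$$b_n:=1+\sum_{k\le n}w_kU_k\le C\sum_{k\le n}w_k\le CR_n.$$

When $I_k=1$, the vector $z_{T,k}$ is bounded. Given $\mathcal F_{k-1}$, the noise $x_{T^c,k}$ is independent of $I_k$. Hence $X_k=I_k\|z_k\|^{3/2}$ satisfies

$$\mathbb E[X_k+X_k^{4/3}\mid\mathcal F_{k-1}]\le Cw_kU_k.$$

Since $\sum w_kU_k\,b_k^{-4/3}<\infty$, (F1) yields $\sum_{k\le n}X_k=O(b_n)=O(R_n)$. Finally, the vectors $x_{\tau_r+1}$ are i.i.d. with finite variance. Assumption 3 now follows from (7). ∎

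## Appendix B: Proof of Proposition 2

With $k=\tau_r+1$, the model reads

$$z_{i,k+1}=\gamma_r\big(A_{iT}h_T(y_{T,k})+e_{i,k}\big)+x_{i,k+1}.$$

Therefore

$$\widehat F_1-[0,A_{iT}]\widehat F_0=\frac1R\sum_{r\le R}\omega_r\gamma_r^2e_{i,k}\phi_r^\top+\frac1R\sum_{r\le R}\omega_r\gamma_rx_{i,k+1}\phi_r^\top.\tag{8}$$

The vector $\omega_r\gamma_r\phi_r$ is bounded and $\mathcal F_k$-measurable, so the last average vanishes by (F1).

Let $\phi(z)=(1,H_T(z)^\top)^\top$, and factor $\omega_r\gamma_r^2=\alpha(z_{T,k})\beta_r$ as follows.

- If $i\notin T$, take $\alpha=1/(\phi^\top\phi)$ and $\beta_r=\gamma_r^2/(1+\gamma_r^2)$.
- If $i\in T$, take $\alpha=G_i^2/[(1+G_i^2)\phi^\top\phi]$ and $\beta_r=1$.

In both cases $\beta_r$ is $\mathcal G_r$-measurable and $\alpha\phi\phi^\top$ is bounded. Put

$$\Gamma=\mathbb E[(\alpha\phi\phi^\top)(m^*+x_T)].$$

This matrix is positive definite. Indeed, if $d^\top\Gamma d=0$, then continuity and positivity of the density give $d^\top\phi=0$ throughout $\{\alpha>0\}$. That set is a product of nonempty open sets, and each $H_j$ is nonconstant on its factor. Hence $d=0$.

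Let $\bar\beta$ and $\bar e$ be the averages of $\beta_r$ and $\beta_re_{i,k}$ over $r\le R$. By Assumption 3, $\bar e$ is bounded. Let $\mathbf e_1$ be the first coordinate vector. Since the first entry of $\phi$ is $1$, Lemma 1 and (8) give

$$\widehat F_0=\bar\beta\,\Gamma+o(1),\qquad\widehat F_1-[0,A_{iT}]\widehat F_0=\bar e\,\mathbf e_1^\top\Gamma+o(1).$$

We claim that $\liminf\bar\beta>0$. Only $i\notin T$ needs proof. In that case $\mathbb E[\beta_r\mid\mathcal F_{\tau_r}]$ is a continuous, positive function of $m_{i,\tau_r+1}$, because $x_i$ has a positive density and $G_i\not\equiv0$. By Assumption 3, eventually at least half of these arguments lie in one bounded interval. The claim follows from (F1).

Consequently

$$\widehat F_1\widehat F_0^{-1}=[0,A_{iT}]+(\bar e/\bar\beta)\,\mathbf e_1^\top+o(1).$$

Removing the first entry proves the result. ∎

## Appendix C: Proof of Proposition 3

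We may assume $\vartheta<1$. Write $m=m_{j,k+1}$.

**Step 1: the gate closes on the sampled times.** In case (a), $|m|\le Cr^{-\vartheta}(1+\Lambda_k)$ at $k=\tau_r$. Assumption 3 and summation by parts give

$$\langle|m|\rangle_{J_R}=O(R^{-\vartheta}).\tag{9}$$

In case (b), let $I_n^*$ be the grid interval containing $z^*$, and let $J_n^*$ be its set of even times. The density bounds give

$$\mathbb P(z_{j,k}\in I_n^*\mid\mathcal F_{k-1})\ge c\,\delta_n\mathbb 1\{U_k\le B_0\}.$$

When $z_{j,k}\in I_n^*$, inequality (7) gives $\Lambda_k\le C(U_k^{1/2}+\|x_{T^c,k}\|+\|x_{k+1}\|)$. These noises are independent of $x_{j,k}$. Chebyshev's inequality therefore gives

$$\mathbb P(z_{j,k}\in I_n^*,\ \Lambda_k>B\mid\mathcal F_{k-1})\le C\delta_nU_k/B^2.$$

Apply (F3) along even $k$, with filtration $(\mathcal F_{k+1})$, and use (6). Almost surely, for large $n$ and all integers $1\le B\le n$,

$$|J_n^*|\ge c\,n^{7/8},\qquad\langle\mathbb 1\{\Lambda_k>B\}\rangle_{J_n^*}\le CB^{-2}+Cn^{-1/4}.\tag{10}$$

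In particular, $J_n^*\in\mathcal J_n$ eventually. On $J_n^*$ we have $|m|\le C\delta_n^\vartheta(1+\Lambda_k)$. Taking $B=\lceil\delta_n^{-\vartheta/2}\rceil$ gives

$$\langle\min\{1,|m|\}\rangle_{J_n^*}=O(n^{-c}).\tag{11}$$

**Step 2: absent edges.** Suppose $a_{ij}=0$. Then $\theta_k$ is determined by $\mathcal F_k$, $x_{T^c,k+1}$ and $x_{i,k+2}$. The noise $x_{j,k+1}$ is independent of all of these.

For Test A, put $\alpha_k=\mathbb 1\{y_{j,k+1}\le t\}$ and $\pi=\mathbb P(\sigma_j(x_j)\le t)$. Given the variables just listed, the conditional mean of $\alpha_k$ differs from $\pi$ by at most $C|m|$. This holds because $\sigma_j$ is monotone and the density is bounded. By (F3) and (9), both $\langle(\alpha-\pi)\theta\rangle_{J_R}$ and $\langle\alpha-\pi\rangle_{J_R}$ are

$$O\big(\sqrt{\log R/R}+R^{-\vartheta}\big),$$

uniformly over the first $R$ probes. Hence $D_R<1/\log R$ eventually.

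For Test B, put $\chi(t)=\mathbb Ee^{\iota tx_j}$. By (F3), uniformly over the probes and over $J\in\mathcal J_n$,

$$\langle\zeta\rangle_J=\chi(t)\langle e^{\iota tm}\rangle_J+O(n^{-1/5}),\tag{12}$$

$$\operatorname{cov}_J(\zeta,\theta)=\chi(t)\operatorname{cov}_J(e^{\iota tm},\theta)+O(n^{-1/5}).$$

Equation (12) also holds when $a_{ij}\ne0$. By Cauchy–Schwarz,

$$|\operatorname{cov}_J(e^{\iota tm},\theta)|^2\le1-|\langle e^{\iota tm}\rangle_J|^2.$$

Thus the first inner maximum in $D_n'$ is at most $|\chi(t)|^2+O(n^{-1/5})$. By (11) and (12), the second is at least $|\chi(t)|^2-O(n^{-c}\log n)$. Hence $D'_n<1/\log n$ eventually.

**Step 3: present edges.** Suppose $a_{ij}\ne0$. We show that each statistic has a positive lower limit. Let $J$ denote $J_R$ in case (a) and $J_n^*$ in case (b).

In case (b), (11) and (12) imply, for each fixed probe,

$$D_n'\ge|\operatorname{cov}_{J}(\zeta,\theta)|^2-o(1).$$

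So in either case, if the lower limit were zero, there would be a subsequence along which the covariance over $J$ tends to zero for every probe.

Consider the empirical law over $J$ of

$$(x_{j,k+1},\ m_{i,k+1},\ x_{i,k+1},\ e_{i,k+1},\ x_{i,k+2}).$$

The second and fourth coordinates are tight, by Assumption 3 or (10). The noise coordinates are tight by (F3), applied to indicators of their tails. Pass to a further subsequence with weak limit $(\xi,M,X,E,X')$. The same tail bounds give $\mathbb E|E|<\infty$.

In this limit, $\xi$, $X$ and $X'$ have the respective noise laws. Moreover:

- $X$ is independent of $M$;
- $\xi$ is independent of $(M,X,E)$;
- $X'$ is independent of $(\xi,M,X,E)$.

To verify each statement, call the noise variable $w_k$ and the accompanying variables $W_k$. At each time, $w_k$ is independent of $(\mathcal F_k,W_k)$. Hence

$$e^{\iota b\cdot W_k}\big(e^{\iota b'w_k}-\mathbb Ee^{\iota b'w_k}\big)$$

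is a bounded martingale difference along even $k$. By (F3), its average over $J$ vanishes almost surely for all rational $b,b'$. The limiting characteristic function therefore factorizes.

Put

$$Z=M+X,\qquad Z'=G_i(Z)\big(a_{ij}H_j(\xi)+E\big)+X'.$$

By (9) or (11), and by continuity, the empirical law of $(z_{j,k+1},z_{i,k+1},z_{i,k+2})$ converges to the law of $(\xi,Z,Z')$. Each marginal has a density, so the averages of all probes converge. The vanishing covariances then force $\xi$ to be independent of $(Z,Z')$.

Now put $W=G_i(Z)/(1+G_i(Z)^2)$. Given $\xi=b$, the variable $WZ'$ has the finite mean

$$a_{ij}H_j(b)\,\mathbb E[WG_i(Z)]+\mathbb E[WG_i(Z)E].$$

Here $\mathbb E[WG_i(Z)]>0$, since $Z$ has a positive density and $G_i\not\equiv0$. Also $H_j$ is continuous and nonconstant, and $\xi$ has full support. The conditional mean is therefore not almost surely constant, which contradicts independence. ∎

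## Appendix D: Proof of Proposition 4

### Upper bound

Put $\varepsilon=2\varepsilon_n$ and $I=\{1\le k\le n:|G(z_{j,k})|\le\varepsilon\}$. Over $k\in I$, regress $z_{i,k+2}/g_i(y_{i,k+1})$ on $H_j(z_{j,k+1})$ with an intercept. Let $\hat a_{ij}$ be the slope clipped to $[-1,1]$, or zero if the slope is undefined.

The error is at most $2$, so we may assume that $\varepsilon$ is smaller than a constant depending on $K,\delta$. Then $Q=n\ell(\varepsilon)\ge\varepsilon^{-2}$, so $\sqrt Q\le\varepsilon Q$. All $O_P$ bounds below are uniform over the class and over $G$.

The regression response equals $a_{ij}H_j(z_{j,k+1})+\nu_k$, where

$$\nu_k=e_{i,k+1}+x_{i,k+2}/g_i(y_{i,k+1}).$$

Since $\mathbb P(k\in I)\le K\ell(\varepsilon)$, condition (5) gives

$$\mathbb E\sum_{k\in I}(1+s_k^2+\nu_k^2)\le CQ.\tag{13}$$

The set $\{|G|\le\varepsilon\}$ lies in $[-K,K]$, so

$$\mathbb P(k\in I\mid\mathcal F_{k-1})\ge c\,\ell(\varepsilon)\,e^{-m_{j,k}^2},\qquad\mathbb Em_{j,k}^2\le K^3.$$

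By Jensen's and Markov's inequalities, these conditional probabilities sum to at least $c_{K,\delta}Q$ with probability $1-\delta/4$. The count $|I|$ differs from their sum by a martingale of variance at most $KQ$. Thus $|I|\ge c_{K,\delta}Q/2$ with probability $1-\delta/2$, when $\varepsilon$ is small.

Write $H_j(z_{j,k+1})=\mathbb EH_j(x_j)+u_k+d_k$, where $u_k=H_j(x_{j,k+1})-\mathbb EH_j(x_j)$. For $k\in I$ we have $|d_k|\le K\varepsilon|s_k|$. Hence (13) gives $\sum_Id_k^2=O_P(\varepsilon^2Q)$.

Enlarge $\mathcal F_k$ by all noises, at all times, of nodes other than $j$. Then $\nu_k$ and $\{k\in I\}$ are measurable, and $u_k$ is independent of this information. Consequently

$$\sum_Iu_k,\qquad\sum_I(u_k^2-\mathbb Eu_k^2),\qquad\sum_Iu_k\nu_k$$

are martingale sums of variance $O(Q)$. Each is $O_P(\varepsilon Q)$.

By Cauchy–Schwarz and (13), the sample covariance of the regressor with $\nu_k$ is $O_P(\varepsilon)$. The sample variance of the regressor is $\operatorname{Var}H_j(x_j)+O_P(\varepsilon)$. Their ratio is the error before clipping, which proves (a).

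### Lower bound

Put $\varepsilon=\varepsilon_n/4$ and $a=\varepsilon/(1+K^2)$. Take identity activations, independent standard normal noises and $y_0=0$. Let $h_j$ be the identity, let $g_j=G$, and let all other gates equal $1$. Two hidden nodes $p,p'$ have identity responses and no parents. Node $p$ is the only parent of $j$, with weight $1$. Node $i$ has no outgoing edges.

*Two ideal systems.* Suppose first that $e_{i,k+1}$ can be prescribed freely, with $e_{i,0}=0$. Let $\lambda(y)$ be $a(1+G(y)^2)/G(y)$ clipped to $[-1,1]$, and let $\lambda=0$ where $G=0$. Put

$$\mu=\sqrt{a^2+(aG-\lambda)^2}\le\sqrt2.$$

Compare the systems

$$\begin{aligned}\text{System 1:}\quad&a_{ij}=a,&e_{i,k+1}&=-\lambda(y_{j,k})\,y_{p,k},\\\text{System 0:}\quad&a_{ij}=0,&e_{i,k+1}&=\mu(y_{j,k})\,y_{p',k}.\end{aligned}$$

The data are contained in $y_{i,1}$ and the pairs $(y_{j,k+1},y_{i,k+2})$ for $0\le k\le n+1$. The variable $y_{i,1}$ has the same law in both systems. The pair with $k=0$ contributes $a^2/2$ to the Kullback–Leibler divergence of System 1 from System 0.

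For $k\ge1$, condition on the earlier pairs, and evaluate $G,\lambda,\mu$ at $y_{j,k}$. In both systems the next pair is centered Gaussian, with variances $1+G^2$ and $1+\mu^2$. Its covariance is zero in System 0. In System 1 it is

$$\kappa=a(1+G^2)-G\lambda=\big(a(1+G^2)-|G|\big)_+\le\varepsilon\,\mathbb 1\{|G|\le\varepsilon\}.$$

The conditional divergence is thus the mutual information of the pair in System 1. The second coordinate has conditional variance at least $1$ given the first, so this is at most $\kappa^2/2$.

The density of $y_{j,k}$ is at most $1$. Since $2\varepsilon<\varepsilon_n$, we have $n\varepsilon^2\ell(\varepsilon)<1/4$. The total divergence is therefore at most

$$\frac{a^2}2+\frac{n+1}2\,\varepsilon^2\ell(\varepsilon)<0.26.$$

By Pinsker's inequality, the total variation distance is below $0.4$.

*Realization within (1).* Each prescribed input has the form $f(y)S$, where $|f|\le\sqrt2$, $y=y_{j,k}$, and $S$ is $y_{p,k}$ or $y_{p',k}$. Approximate $f$ in measure on compact sets by a real trigonometric polynomial $\tilde f$ with $|\tilde f|\le\sqrt2$. Fejér means of periodized truncations provide such approximations. Replace $S$ by $\sin(\eta S)/\eta$, and expand the product using

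$$\cos(ty+b)\,\frac{\sin\eta S}{\eta}=\frac{\sin(ty+b+\eta S)-\sin(ty+b-\eta S)}{2\eta}.$$

For each sine, add a hidden node $q$ with input $D(ty\pm\eta S)$ and response $h_q(z)=\sin(b+z/D)$. Connect $q$ to $i$ with the coefficient of that sine. Node $q$ then emits the required sine, with its argument perturbed by $x_{q,k+1}/D$. At time zero the paired outputs cancel.

The result is a finite acyclic network of the form (1). Call its external input $\tilde e_{i,k}$. For large $D$ we have $\mathbb E[\tilde e_{i,k+1}^2\mid y_{j,k}]\le3$. So (5) holds, and the network belongs to $\mathcal N(G,K)$.

Condition on all noises except those of node $i$. Since those are standard normal, the total variation distance between the ideal and realized observations is at most

$$\sum_{k\le n+2}\mathbb E\min\{1,|\tilde e_{i,k}-e_{i,k}|\}.$$

For fixed $n$, this can be made smaller than $0.05$ by choosing $\tilde f$, then a small $\eta$, then a large $D$. The two realized networks are then within total variation distance $1/2$, which proves (b). ∎
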